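# Spurious Directions and Sample Size Thresholds for the Fourier Method With High-Dimensional Normal Predictors

Claude

*Autonomous unpublished manuscript*

The Fourier method of Zhu and Zeng recovers the whole central subspace when the number of predictors $p$ is fixed. We ask how many observations it needs when $p$ grows. We assume normal predictors with unknown mean and covariance, a fixed regression whose response has four moments, and $p^{1+\gamma}\le n\le p^{1/\gamma}$ for some $\gamma>0$. Suppose that the first inverse moment that depends on the response has order $k\ge2$. For every bandwidth $\sigma_{\mathrm W}^2=cp^{-b}$ with $b\ge0$, the leading estimated direction is asymptotically uncorrelated with the sufficient predictors if $n=o(p^{(k+1)/2})$. This order is sharp at $b=1/2$. There the obstacle is a set of spurious eigenvalues, whose limits we derive. For a single index and even $k$, the leading direction jumps from useless to consistent at an explicit constant. Subtracting a weighted SIR matrix removes the obstacle. The corrected method is consistent once $n/p^{\bar k/2}\to\infty$, where $\bar k$ is the order at which the inverse moments exhaust the central subspace, and it does not use the value of $\bar k$.

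KEY WORDS: Bandwidth; Candidate matrix; Central subspace; Fourier transform; Generative exponent; Phase transition; SIR.

## 1. INTRODUCTION

Let $Y$ be a real response and $\mathbf X$ a vector of $p$ predictors. The central subspace $\mathcal S_{Y|\mathbf X}$ is the smallest subspace such that $Y$ and $\mathbf X$ are independent given the projection of $\mathbf X$ on it (Cook 1998). Sliced inverse regression (SIR; Li 1991) estimates it from $E[\mathbf X|Y]$ and misses directions that affect only higher inverse moments. Zhu and Zeng (2006) avoided such losses by averaging a Fourier transform over all frequencies. For normal predictors their method, called FC, standardizes the data to $(\tilde{\mathbf x}_i,\tilde y_i)$ and takes the leading eigenvectors of $n^{-2}\sum_{i,j}\mathbf J_{ij}$, where

$$\mathbf J_{ij}=K_{ij}e^{-\sigma^2\|\tilde{\mathbf x}_{ij}\|^2/2}\big[\sigma^2\mathbf I_p+(\tilde{\mathbf x}_i+\sigma^2\tilde{\mathbf x}_{ij})(\tilde{\mathbf x}_j-\sigma^2\tilde{\mathbf x}_{ij})^\top\big].\tag{1}$$

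Here $\tilde{\mathbf x}_{ij}=\tilde{\mathbf x}_i-\tilde{\mathbf x}_j$, $K_{ij}=\exp\{-\sigma_{\mathrm T}^2(\tilde y_i-\tilde y_j)^2/2\}$, and $\sigma^2$ is their bandwidth $\sigma_{\mathrm W}^2$. For fixed $p$, FC is exhaustive and $\sqrt n$-consistent at every $\sigma^2>0$. At $\sigma^2=0$ it has the same target as SIR. The method was extended by Zeng and Zhu (2010), and it serves as an initial estimator in Xu, Jia, Chen, and Chen (2026).

To our knowledge there is no theory for FC with growing $p$. For SIR, Lin, Zhao, and Liu (2018) showed under regularity conditions that consistency is equivalent to $p/n\to0$. For single-index models with standard normal predictors, Damian, Pillaud-Vivien, Lee, and Bruna (2024) identified the relevant parameter as the *generative exponent* $k$, the order of the first informative inverse moment. They showed that order $p^{\max(k/2,1)}$ observations suffice in polynomial time, and that statistical query and low-degree polynomial methods cannot improve the exponent. The work closest to ours is that of Damian, Lee, and Bruna (2025), who treated several indices with a matrix U-statistic built from Hermite tensors of one order at a time. FC mixes all orders in a single matrix. It is natural to ask whether this mixing, which makes FC exhaustive, has a price in sample size.

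This article shows that the price is a factor $\sqrt p$, and that it can be removed. For $k\ge2$, FC at its best power-law bandwidth needs order $p^{(k+1)/2}$ observations. The reason is that FC contains SIR, whose sampling noise is present even when SIR has no signal. We derive the limits of the leading eigenvalues and of the accuracy of the leading eigenvectors. We then give a correction that reaches the exponent $k/2$ whenever the moments of order $k$ exhaust the central subspace, as they do for a single index. Unlike the Hermite statistics, the corrected matrix is the same for all $k$, and its guarantee holds with unknown predictor mean and covariance. All of our results include the standardization step, computed from the same sample.

We make two assumptions throughout.

(A1) $\mathbf X\sim\mathrm N(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ nonsingular. The central subspace has dimension $q\ge1$ and a basis $\mathbf B$ with $\mathbf U=\mathbf B^\top(\mathbf X-\boldsymbol\mu)\sim\mathrm N(\mathbf 0,\mathbf I_q)$. The law of $(\mathbf U,Y)$ does not depend on $p$, and $EY^4<\infty$. Without loss of generality, $EY=0$ and $EY^2=1$.

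(A2) The $n$ observations are independent copies of $(\mathbf X,Y)$, $\sigma_{\mathrm T}^2>0$ is fixed, and $p\to\infty$ with $p^{1+\gamma}\le n\le p^{1/\gamma}$ for a fixed $\gamma>0$.

As in Li (1991), a direction $\boldsymbol\beta$ is judged by $R^2(\boldsymbol\beta)$, the squared multiple correlation of $\boldsymbol\beta^\top\mathbf X$ with $\mathbf U$. Limits of random quantities are in probability, and matrix norms are operator norms unless marked otherwise.

Section 2 studies the population signal, and Section 3 gives the structure of the estimated candidate matrix. Section 4 derives the thresholds. Section 5 presents the corrected method, Section 6 gives two examples, and Section 7 concludes. Proofs are in the Appendix.

## 2. THE SIGNAL AT SMALL BANDWIDTHS

In this section we expand the Fourier transform of Zhu and Zeng in powers of the bandwidth. Put $\rho=\sigma^2/(1+2\sigma^2)$. Let $\mathbf g\sim\mathrm N(\mathbf 0,\mathbf I_q)$ and $t\sim\mathrm N(0,\sigma_{\mathrm T}^2)$ be independent. The square-integrable functions with $h(-\mathbf g,-t)=\overline{h(\mathbf g,t)}$ form a real Hilbert space $\mathcal H$. We identify an element of $\mathcal H^r$ with an operator from $\mathcal H$ to $\mathbb R^r$, and write $*$ for the adjoint. Let $\Pi$ be the projection that averages over $\mathbf g$, and let $\Lambda=I-\Pi+\sqrt\rho\,\Pi$. Define $\kappa_y=e^{\imath ty}$,

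$$e(\mathbf u,y)=\kappa_y\exp\{\imath\sqrt\rho\,\mathbf g^\top\mathbf u+\rho\|\mathbf g\|^2/2\},\qquad \mathbf f(\mathbf u,y)=(\mathbf u-\imath\sqrt\rho\,\mathbf g)\,e(\mathbf u,y).$$

Then $\Phi=E\,\mathbf f(\mathbf U,Y)$ equals $e^{\|\boldsymbol\omega\|^2/2}\boldsymbol\phi(\boldsymbol\omega,t)$ at $\boldsymbol\omega=\sqrt\rho\,\mathbf g$, where $\boldsymbol\phi$ is their transform for the regression of $Y$ on $\mathbf U$. The generating function of the Hermite tensors $\mathrm{He}_j$ gives

$$\Phi=\sum_{j\ge1}\rho^{(j-1)/2}\Phi_j,\qquad \Phi_j=\frac{\imath^{j-1}}{(j-1)!}\,E[\kappa_Y\mathrm{He}_j(\mathbf U)](\mathbf g,\dots,\mathbf g,\cdot).\tag{2}$$

Let $k$ be the first $j$ with $\Phi_j\ne0$, or equivalently with $E[\mathrm{He}_j(\mathbf U)|Y]\neq0$. This is the generative exponent, and $k\ge2$ means that SIR finds nothing. Let $\bar k$ be the first $l$ such that no nonzero $\mathbf b\in\mathbb R^q$ satisfies $\mathbf b^\top\Phi_1=\dots=\mathbf b^\top\Phi_l=0$. Then $k\le\bar k$, with equality when $q=1$.

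*Proposition 1.* The order $\bar k$ is finite. As $\rho\to0$, $\rho^{-(k-1)/2}\Phi\to\Phi_k$, and for some $c>0$,

$$\lambda_{\min}(\Phi\Phi^*)\ge c\rho^{\bar k-1},\qquad\lambda_{\min}(\Phi\Lambda^2\Phi^*)\ge c\rho^{\max(\bar k,2)-1}.$$

For $\bar k\ge2$ the two bounds have the same order. Thus the frequency average $\Pi\Phi$ can be shrunk by the factor $\sqrt\rho$ without weakening the guarantee on the signal. We show next that almost all of the noise lies in this average.

## 3. THE ESTIMATED CANDIDATE MATRIX

Let $\tilde{\mathbf x}_i=\hat{\boldsymbol\Sigma}^{-1/2}(\mathbf x_i-\bar{\mathbf x})$, with sample variances computed using the divisor $n$. Then $\sum_i\mathbf J_{ii}=n(1+\sigma^2)\mathbf I_p$. Hence the FC matrix has the same eigenvectors, in the same order, as

$$\hat{\mathbf M}=(1+2\sigma^2)^{p/2}\,n^{-2}\sum_{i\ne j}\mathbf J_{ij}.$$

Denote its eigenvalues by $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and its unit eigenvectors by $\hat{\mathbf v}_j$. The FC directions are $\hat{\boldsymbol\beta}_j=\hat{\boldsymbol\Sigma}^{-1/2}\hat{\mathbf v}_j$. We also need the weighted SIR matrix

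$$\hat{\mathbf M}_{\mathrm S}=\frac{(1-\rho)^{-p-2}}{n^2}\sum_{i\ne j}K_{ij}\exp\Big\{-\frac{\rho(\|\tilde{\mathbf x}_i\|^2+\|\tilde{\mathbf x}_j\|^2)}{2(1-\rho)}\Big\}\tilde{\mathbf x}_i\tilde{\mathbf x}_j^\top,$$

the constant $\chi=\exp\{-\sigma^4p^2/(2n)\}$, and the operator

$$\Gamma_\theta=e^{\theta^2/2}E[\kappa_Y\otimes\kappa_Y]-E\kappa_Y\otimes E\kappa_Y .$$

This operator is nonnegative, nonzero, and of trace class. It involves only the marginal law of $Y$.

Rotate the standardized coordinates so that the first $q$ coordinates of $\tilde{\mathbf x}_i$ are the standardized values of $\mathbf u_i$. Subscripts $(1)$ and $(2)$ refer to the first $q$ and the last $p-q$ coordinates.

*Theorem 1.* Suppose that $\sigma^2=O(p^{-1/2})$. There is a random operator $\Xi:\mathcal H\to\mathbb R^p$ with the following properties:

1. $\hat{\mathbf M}=\chi^2\,\Xi\Xi^*+O_p(\sqrt p/n)$ and $\chi\hat{\mathbf M}_{\mathrm S}=\chi^2\,\Xi\Pi\Xi^*+O_p(\sqrt p/n)$.
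2. $\Xi_{(1)}=\Phi+O_p(n^{-1/2})$.
3. $\|\Xi_{(2)}\|^2=O_p(p/n)$ and $\|\Xi_{(2)}\Lambda\|^2=O_p(\rho p/n)$.
4. If $k\ge2$ and $\sqrt p\,\sigma^2\to\theta$, then $(n/p)\,\Xi_{(2)}^*\Xi_{(2)}\to\Gamma_\theta$.

In this range $\chi\to1$. The noise therefore has two levels: a remainder of size $\sqrt p/n$, and isolated eigenvalues of size $p/n$ that come from the SIR component. The factor $e^{\theta^2/2}$ arises because the weights in $\hat{\mathbf M}_{\mathrm S}$ fluctuate with $\|\tilde{\mathbf x}_i\|$.

## 4. SAMPLE SIZE THRESHOLDS

### 4.1 Bandwidths of Order at Most $p^{-1/2}$

A signal of size $\sigma^{2(k-1)}$ competes with spurious eigenvalues of size $p/n$. The next theorem gives the outcome.

*Theorem 2.* Suppose that $k\ge2$, $\sqrt p\,\sigma^2\to\theta\in[0,\infty)$, and $n\sigma^{2(k-1)}/p\to\alpha\in[0,\infty]$.

1. Let $\alpha<\infty$, and let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $\mathcal L=\alpha\Phi_k^*\Phi_k+\Gamma_\theta$. For each fixed $j$, $(n/p)\hat\lambda_j\to\ell_j$. If $\ell_j>0$, the distance from $R^2(\hat{\boldsymbol\beta}_j)$ to the set
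$$\{\alpha\|\Phi_kh\|^2/\ell_j:\ \mathcal Lh=\ell_jh,\ \|h\|=1\}\tag{3}$$
tends to 0. In particular, $R^2(\hat{\boldsymbol\beta}_1)\to0$ if $\alpha=0$.
2. If $\alpha=\infty$, then $R^2(\hat{\boldsymbol\beta}_1)\to1$. If $n\sigma^{2(\bar k-1)}/p\to\infty$, then $R^2(\hat{\boldsymbol\beta}_j)\to1$ for all $j\le q$.

When $\alpha=0$, the scree plot shows dominant eigenvalues whose eigenvectors are pure noise. For a single index, the transition depends on the parity of $k$.

*Corollary 1.* In Theorem 2, let $q=1$ and $0<\alpha<\infty$.

1. Let $k$ be even. Then $R^2(\hat{\boldsymbol\beta}_1)$ tends to 0 if $\alpha\|\Phi_k\|^2<\|\Gamma_\theta\|$ and to 1 if $\alpha\|\Phi_k\|^2>\|\Gamma_\theta\|$. If exactly $j$ eigenvalues of $\Gamma_\theta$ exceed $\alpha\|\Phi_k\|^2$ and none equals it, then $R^2(\hat{\boldsymbol\beta}_{j+1})\to1$.
2. Let $k$ be odd. Then $R^2(\hat{\boldsymbol\beta}_1)\le c+o_p(1)$ for some $c<1$.

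So for even $k$ and $\alpha$ below the threshold, apart from ties, FC does find the true direction but ranks it behind spurious ones.

### 4.2 Larger Bandwidths

A larger bandwidth strengthens the signal, but it also concentrates the sum defining $\hat{\mathbf M}$ on a few unusually close pairs.

*Theorem 3.* If $p^{-1/2+\gamma}\le\sigma^2\le1/\gamma$, then $R^2(\hat{\boldsymbol\beta}_1)\to0$. This holds for every $k\ge1$.

The constant $\gamma$ in (A2) can be decreased freely, so Theorems 2 and 3 together cover every nonincreasing power law.

*Corollary 2.* Let $k\ge2$ and $\sigma^2=cp^{-b}$ with $c>0$ and $b\ge0$. If $n=o(p^{(k+1)/2})$, then $R^2(\hat{\boldsymbol\beta}_1)\to0$. If $b=1/2$ and $n/p^{(k+1)/2}\to\infty$, then $R^2(\hat{\boldsymbol\beta}_1)\to1$.

The recommended value $\sigma^2=.1$ thus fails at every polynomial sample size allowed by (A2). This does not conflict with its success in small problems, since $.1=p^{-1/2}$ at $p=100$.

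## 5. A CORRECTED METHOD

### 5.1 Algorithm

Theorem 1 suggests removing most of the SIR component. We keep the fraction $\rho$, so that directions visible only to SIR are not lost.

1. Standardize the data, and set $\sigma^2=\theta p^{-1/2}$ for a fixed $\theta>0$.
2. Compute $\hat{\mathbf M}_{\mathrm C}=\hat{\mathbf M}-(1-\rho)\chi\hat{\mathbf M}_{\mathrm S}$.
3. Multiply its $q$ leading eigenvectors by $\hat{\boldsymbol\Sigma}^{-1/2}$, and let $\hat{\mathcal S}$ be their span.

Like FC, the method is affine equivariant and takes $O(n^2p)$ operations. The factor $\chi$ compensates for standardization.

*Theorem 4.* Let $l=\max(\bar k,2)$, and suppose that $n/p^{l/2}\to\infty$. Then

$$\sup_{\mathbf 0\ne\boldsymbol\beta\in\hat{\mathcal S}}\{1-R^2(\boldsymbol\beta)\}=O_p(p^{l/2}/n).$$

For some $c>0$, the $q$th eigenvalue of $\hat{\mathbf M}_{\mathrm C}$ exceeds $cp^{-(l-1)/2}$ with probability tending to 1. All later eigenvalues are $O_p(\sqrt p/n)$.

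When $\bar k=k\ge2$, the exponent matches the low-degree lower bounds of Damian et al. (2024, 2025). When $\bar k>k$, the sequential procedure of Damian et al. (2025) can have a smaller exponent. For known standard normal predictors, their error bound above the threshold is also sharper than ours.

### 5.2 Determination of Dimensionality

If $n/(p^{l/2}\log p)\to\infty$, Theorem 4 shows that the number of eigenvalues of $\hat{\mathbf M}_{\mathrm C}$ exceeding $\sqrt p\,(\log p)/n$ equals $q$ with probability tending to 1. This rule uses neither $k$ nor $\bar k$.

## 6. EXAMPLES

*Example 1.* Let $Y=\operatorname{sign}(|U|-c)$, where $c\approx.6745$ is the median of $|U|$, and let $\sigma_{\mathrm T}^2=1$. Here $k=2$ and $\kappa_Y=\cos t+\imath Y\sin t$. Put $s=E\sin^2t=(1-e^{-2})/2$. With $\varphi$ the standard normal density, $\|\Phi_2\|^2=\{4c\varphi(c)\}^2s\approx.735s$. The nonzero eigenvalues of $\Gamma_\theta$ are $e^{\theta^2/2}s$ and $(e^{\theta^2/2}-1)(1-s)$.

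The threshold for $n/p^{3/2}$ is $\|\Gamma_\theta\|/(\theta\|\Phi_2\|^2)$, which is smallest at $\theta=1$. The best bandwidth of this order is therefore $\sigma^2=p^{-1/2}$. With this choice, the true direction is the third FC direction when $0<\lim n/p^{3/2}<1.16$, the second when the limit lies between $1.16$ and $2.24$, and the first when it exceeds $2.24$ (constants rounded). The corrected method is consistent for all sample sizes in (A2).

*Example 2.* Let $Y=\operatorname{sign}(U_1\cdots U_q)$ with $q\ge2$. Then $k=\bar k=q$. With $\sigma^2=p^{-1/2}$, FC fails if $n=o(p^{(q+1)/2})$ and recovers the central subspace if $n/p^{(q+1)/2}\to\infty$. The corrected method recovers it as soon as $n/p^{q/2}\to\infty$.

## 7. CONCLUSION

For normal predictors and regressions that SIR cannot see, the SIR component of the Fourier matrix raises the required sample size by a factor $\sqrt p$. Shrinking that component removes the factor and keeps the method exhaustive. Our results do not cover $n$ proportional to $p$, bandwidths selected from the data, or bandwidths for which $\sqrt p\,\sigma^2$ diverges more slowly than every power of $p$. They are asymptotic, and we have not studied their accuracy at moderate $p$.

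## APPENDIX: PROOFS

### Proof of Proposition 1

If $\bar k=\infty$, some $\mathbf b\ne\mathbf 0$ annihilates every $\Phi_j$, so $\mathbf b^\top\boldsymbol\phi\equiv0$. This function is the Fourier transform of the normal density times the distributional derivative of $E[e^{\imath tY}|\mathbf U=\mathbf u]$ along $\mathbf b$. The derivative thus vanishes for all $t$, contradicting the minimality of the central subspace.

By Taylor's theorem, truncating (2) at $j=l$ leaves a remainder of norm $O(\rho^{l/2})$. This gives the limit. For polynomials in $\mathbf g$ of bounded degree, the second moment is comparable to the sum of the second moments of the homogeneous parts. The variance is comparable to the same sum without the constant part. Apply these facts, for each $t$, to $P=\sum_{j\le l}\rho^{(j-1)/2}\mathbf b^\top\Phi_j$ with $\|\mathbf b\|=1$. For $l=\bar k$ they give $\|P\|^2\ge c\rho^{l-1}$. For $l=\max(\bar k,2)$ they give

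$$\|\Lambda P\|^2=(1-\rho)\|(I-\Pi)P\|^2+\rho\|P\|^2\ge c\rho^{l-1}\sum_{j\le l}\|\mathbf b^\top\Phi_j\|^2\ge c'\rho^{l-1}.$$

### Preliminaries

Put $d=p-q$ and $m=n-q-1$. By affine equivariance we may take $\mathbf x_i=(\mathbf u_i,\mathbf z_i)$, where the $n\times d$ matrix $\mathbf Z$ with rows $\mathbf z_i^\top$ is standard normal and independent of the $(\mathbf u_i,y_i)$. We condition on the latter, on the event that $\max_i\|\tilde{\mathbf u}_i\|^2\le C\log n$ and $n^{-1}\sum_i\|\tilde{\mathbf u}_i\|^8\le C$. Its probability tends to 1.

We write $O_*(x)$ for a quantity whose conditional $L^r$ norm is at most $C_rx$ for every $r$, uniformly in the indices. The maximum of $n^2$ quantities that are $O_*(1)$ is $O_*(p^\epsilon)$ for every $\epsilon>0$.

Let $\mathbf H$ be the projection matrix with entries $H_{ij}=(1+\tilde{\mathbf u}_i^\top\tilde{\mathbf u}_j)/n$, and put

$$\mathbf Z^\perp=(\mathbf I-\mathbf H)\mathbf Z,\qquad\mathbf W=\mathbf Z^{\perp\top}\mathbf Z^\perp/n,\qquad\tilde{\mathbf Z}=\mathbf Z^\perp\mathbf W^{-1/2}.$$

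Any two standardizations differ by an orthogonal matrix, so we may take $\tilde{\mathbf x}_i=(\tilde{\mathbf u}_i,\tilde{\mathbf z}_i)$. With $\boldsymbol\eta_i^\top$ the rows of $\mathbf{HZ}$,

$$\mathbf z_i=\mathbf W^{1/2}\tilde{\mathbf z}_i+\boldsymbol\eta_i,\qquad\tilde{\mathbf Z}^\top\tilde{\mathbf Z}=n\mathbf I_d.\tag{A.1}$$

The matrices $\tilde{\mathbf Z}$, $\mathbf W$, and $\mathbf{HZ}$ are independent, and $n\mathbf W$ is standard Wishart with $m$ degrees of freedom. In particular $\|\mathbf W-\mathbf I\|\to0$ and $E\|\mathbf W^{-1}\|^2=O(1)$. Since $E[\mathbf z_i^{\perp\top}\mathbf z_j^\perp|\tilde{\mathbf Z}]=(m/n)\tilde{\mathbf z}_i^\top\tilde{\mathbf z}_j$, Jensen's inequality gives

$$\tilde{\mathbf z}_i^\top\tilde{\mathbf z}_j=d\,1_{\{i=j\}}+O_*(\sqrt p).\tag{A.2}$$

Finally, $\|\hat{\boldsymbol\Sigma}-\mathbf I\|\to0$. Hence, uniformly over unit vectors $\mathbf v$ in the standardized scale, the corresponding direction has $1-R^2=\{1+o_p(1)\}\|\mathbf v_{(2)}\|^2$.

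### Proof of Theorem 1

Let $\boldsymbol\zeta\sim\mathrm N(\mathbf 0,\rho\mathbf I_d)$ and $\mathcal E(\boldsymbol\zeta,\mathbf z)=\exp\{\imath\boldsymbol\zeta^\top\mathbf z+\|\boldsymbol\zeta\|^2/2\}$. Define

$$a(\mathbf z)=E_{\boldsymbol\zeta}\mathcal E(\boldsymbol\zeta,\mathbf z)=(1-\rho)^{-d/2}e^{-\rho\|\mathbf z\|^2/\{2(1-\rho)\}},$$

$$G(\mathbf z,\mathbf z')=E_{\boldsymbol\zeta}\,\mathcal E(\boldsymbol\zeta,\mathbf z)\overline{\mathcal E(\boldsymbol\zeta,\mathbf z')}=(1+2\sigma^2)^{d/2}e^{-\sigma^2\|\mathbf z-\mathbf z'\|^2/2},$$

and $G^\circ=G-a\otimes a$. A subscript indicates another value of $\rho$. For independent standard normal arguments,

$$EG^r\le e^{r^2\sigma^4d},\qquad E_{\mathbf z'}G=a,\qquad Ea=1,\qquad Ea^2=(1-\rho^2)^{-d/2}.$$

So $G$ and $a$ are $O_*(1)$, also when $\rho$ is multiplied by a constant.

Write $e_i=e(\tilde{\mathbf u}_i,\tilde y_i)$ and $\mathbf f_i=\mathbf f(\tilde{\mathbf u}_i,\tilde y_i)$, so that $\|e_i\|\le C$ and $\|\mathbf f_i\|\le C(1+\|\tilde{\mathbf u}_i\|)$. Let $\boldsymbol\delta=\mathbf z-\nabla_{\mathbf z}$ and $\boldsymbol\delta'=\mathbf z'-\nabla_{\mathbf z'}$. For a kernel $L$ put

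$$\mathbf T[L](\mathbf Z)=\frac1{n^2}\sum_{i\ne j}\begin{pmatrix}\mathbf f_i\mathbf f_j^*\,L&\mathbf f_ie_j^*\,(\boldsymbol\delta'L)^\top\\(\boldsymbol\delta L)\,e_i\mathbf f_j^*&\langle e_i,e_j\rangle\,\boldsymbol\delta\boldsymbol\delta'^\top L\end{pmatrix}(\mathbf z_i,\mathbf z_j).$$

For $\boldsymbol\omega=(\sqrt\rho\,\mathbf g,\boldsymbol\zeta)$ and $\mathbf F_i=(\tilde{\mathbf x}_i-\imath\boldsymbol\omega)\exp\{\imath\boldsymbol\omega^\top\tilde{\mathbf x}_i+\|\boldsymbol\omega\|^2/2+\imath t\tilde y_i\}$, a Gaussian integral gives $E_{\boldsymbol\omega,t}\,\mathbf F_i\bar{\mathbf F}_j^\top=(1+2\sigma^2)^{p/2}\mathbf J_{ij}$. Because $\mathbf F_i=(\mathbf f_i\mathcal E,\ e_i\boldsymbol\delta\mathcal E)$, we have $\hat{\mathbf M}=\mathbf T[G](\tilde{\mathbf Z})$.

*Step 1: the remainder for independent normal vectors.* We show that

$$E\|\mathbf T[G^\circ](\mathbf Z)\|^2\le Cp/n^2.\tag{A.3}$$

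The kernels $G^\circ$, $\boldsymbol\delta G^\circ$, and $\boldsymbol\delta'G^\circ$ have mean zero in each argument and second moments $O(p)$. Terms from different unordered pairs are thus uncorrelated. This proves (A.3), even in Frobenius norm, for all blocks but the lower right one.

For that block we use a Gaussian rotation in the manner of Maurey and Pisier (Pisier 1986). Let $\mathbf Z^\pm=(\mathbf Z\pm\mathbf Z')/\sqrt2$, where $\mathbf Z'$ is an independent copy of $\mathbf Z$. Then $\mathbf Z^+$ and $\mathbf Z^-$ are independent and standard normal, and direct integration gives

$$\boldsymbol\delta\mathcal E(\boldsymbol\zeta,\mathbf z)=\sqrt2\,E[\mathbf z^-\mathcal E(\sqrt2\boldsymbol\zeta,\mathbf z^+)\,|\,\mathbf z].\tag{A.4}$$

Since $G^\circ$ is a covariance over $\boldsymbol\zeta$, the block equals $2n^{-2}E[\mathbf Z^{-\top}\mathbf A\mathbf Z^-|\mathbf Z]$, where

$$A_{ij}=\langle e_i,e_j\rangle\,G^\circ_{2\rho}(\mathbf z_i^+,\mathbf z_j^+)\,1_{\{i\ne j\}}.$$

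The matrix $\mathbf A$ has trace zero and is independent of $\mathbf Z^-$. The Hanson–Wright inequality and a $1/4$-net of the unit sphere show that, given $\mathbf A$, the bound $\|\mathbf Z^{-\top}\mathbf A\mathbf Z^-\|\le C(\sqrt x\|\mathbf A\|_F+x\|\mathbf A\|)$ fails with probability at most $2\cdot9^de^{-x}$. The second moment of this norm is therefore at most $CE(d\|\mathbf A\|_F^2+d^2\|\mathbf A\|^2)$. As $E\|\mathbf A\|_F^2\le Cn^2$, it remains to prove $E\|\mathbf A\|^2\le Cn^2/p$.

We first bound $G^\circ$ as an integral operator under the normal law. For real square-integrable $h$, put $b(\boldsymbol\zeta)=E[h(\mathbf z)\mathcal E(\boldsymbol\zeta,\mathbf z)]$. The Gaussian Poincaré inequality gives

$$\langle h,G^\circ h\rangle=E|b-Eb|^2\le\rho E\|\nabla b\|^2.$$

Since $\nabla_{\boldsymbol\zeta}\mathcal E=\imath\boldsymbol\delta\mathcal E$, (A.4) yields $\nabla b=\imath\sqrt2E[\mathbf h(\mathbf z^+)\mathcal E(\sqrt2\boldsymbol\zeta,\mathbf z^+)]$ with $\mathbf h=E[h(\mathbf z)\mathbf z^-|\mathbf z^+]$. By Bessel's inequality $E\|\mathbf h\|^2\le Eh^2$. Hence $E\|\nabla b\|^2\le2(EG_{2\rho}^2)^{1/2}Eh^2$. So the nonnegative operator $G^\circ$ has norm $O(\rho)$, and the same is true of $G^\circ_{2\rho}$.

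Entrywise multiplication by the Gram matrix of the $e_i$ increases norms by at most the factor $\max_i\|e_i\|^2$. The decoupling inequality of de la Peña (1992) bounds the moments of the norm of an off-diagonal sum, up to a constant, by those of the sum whose second arguments come from an independent copy. Deleting a diagonal at most doubles a norm. It thus suffices to bound $\mathbf A'=(G^\circ_{2\rho}(\mathbf z_i,\mathbf z_j'))_{i,j\le n}$.

For independent and identically distributed vectors $v_i$,

$$E\Big\|\sum_{i\le n}v_i\otimes v_i\Big\|\le C\big(n\|Ev_1\otimes v_1\|+\log n\;E\max_i\|v_i\|^2\big)$$

in any dimension (Vershynin 2012, thm. 5.48), and by approximation in Hilbert space. Apply this to the rows of $\mathbf A'$ given $\mathbf Z'$. Their second moment matrix is the Gram matrix of the functions $G^\circ_{2\rho}(\cdot,\mathbf z_j')$, to which we apply the inequality again. For every $\epsilon>0$ we get $E\|\mathbf A'\|^2\le C(n^2\rho^2+np^\epsilon)$. By (A2) this is $O(n^2/p)$, which proves (A.3).

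*Step 2: standardization.* Let $L$ be $G$, $a\otimes a$, or $a\otimes1$, and let $\chi_L$ be $\chi^{-2}$, $\chi^{-1}$, or $\chi^{-1/2}$, respectively. Fix $i\ne j$, and put $\nu=(1+\|\tilde{\mathbf u}_i\|^2+\|\tilde{\mathbf u}_j\|^2)/n$. Let $\mathsf Z=(\mathbf z_i,\mathbf z_j)$ and $\tilde{\mathsf Z}=(\tilde{\mathbf z}_i,\tilde{\mathbf z}_j)$, both $d\times2$. Then $L=c_L\exp\{-\operatorname{tr}(\mathsf Z\mathbf N\mathsf Z^\top)/2\}$, where $\mathbf N$ is, respectively,

$$\sigma^2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\frac{\rho}{1-\rho}\mathbf I_2,\qquad\frac\rho{1-\rho}\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

If $\mathbf n_1,\mathbf n_2$ are the columns of $\mathbf I_2+\mathbf N$, then

$$\boldsymbol\delta L=\mathsf Z\mathbf n_1L,\qquad\boldsymbol\delta'L=\mathsf Z\mathbf n_2L,\qquad\boldsymbol\delta\boldsymbol\delta'^\top L=(\mathsf Z\mathbf n_1\mathbf n_2^\top\mathsf Z^\top-N_{12}\mathbf I_d)L.\tag{A.5}$$

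Let $\mathbf H_2$ be the $\{i,j\}$ submatrix of $\mathbf H$. Put $\mathbf R=(\mathbf I_2+\mathbf H_2\mathbf N)^{-1}=\mathbf I_2+O(\sigma^2\nu)$ and $\mathbf V=\tilde{\mathsf Z}\mathbf{NR}\tilde{\mathsf Z}^\top$, which is nonnegative definite. Integrating in (A.1) first over the $\boldsymbol\eta$'s and then over $\mathbf W$ gives

$$L^*:=E[L(\mathbf z_i,\mathbf z_j)|\tilde{\mathbf Z}]=c_L\det(\mathbf R)^{d/2}\det(\mathbf I_d+\mathbf V/n)^{-m/2}.\tag{A.6}$$

Write $\tilde L=L(\tilde{\mathbf z}_i,\tilde{\mathbf z}_j)$. By Jensen's inequality, $L^*=O_*(1)$ and $L^*\ge\tilde L\exp\{-d\operatorname{tr}(\mathbf{NH}_2)/2\}$. So $\tilde L=O_*(1)$.

By (A.2), $\operatorname{tr}\mathbf V=O_*(\sqrt p)$ and $\operatorname{tr}\mathbf V^2=d^2\operatorname{tr}\mathbf N^2+O_*(\sqrt p)$. Also $\operatorname{tr}\mathbf V=\operatorname{tr}(\tilde{\mathsf Z}\mathbf N\tilde{\mathsf Z}^\top)+O_*(\nu)$ and $d\log\det\mathbf R=O(\sqrt p\,\nu)$. Using $|\log(1+x)-x+x^2/2|\le x^3/3$ for $x\ge0$ in (A.6), we obtain

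$$\log(L^*/\tilde L)=\frac{d^2\operatorname{tr}\mathbf N^2}{4n}+O_*(\sqrt p\,\nu)=\log\chi_L+O_*(\sqrt p\,\nu).$$

Because $|x-y|\le\max(x,y)|\log(x/y)|$ for positive $x$ and $y$,

$$L^*=\chi_L\tilde L+O_*(\sqrt p\,\nu).\tag{A.7}$$

Now let $\mathbf D=\operatorname{diag}(\mathbf I_q,\mathbf W^{-1/2})$ and consider $E[\mathbf D\,\mathbf T[L](\mathbf Z)\mathbf D|\tilde{\mathbf Z}]$. Reweight the conditional law by $L/L^*$. Under the new law, given $\mathbf W$, the matrix $\mathsf Z$ is normal with mean $\mathbf W^{1/2}\tilde{\mathsf Z}\mathbf R^\top$ and independent rows of covariance $\mathbf{RH}_2=O(\nu)$. The matrix $n\mathbf W$ is Wishart with scale $(\mathbf I_d+\mathbf V/n)^{-1}$.

The $(i,j)$ term of the conditional expectation is therefore obtained from (A.5) by replacing $L$ with $L^*$, $\mathsf Z$ with $\tilde{\mathsf Z}\mathbf R^\top$, and $-N_{12}\mathbf I_d$ with

$$\{-N_{12}+O(\nu)\}\frac n{m-d-1}(\mathbf I_d+\mathbf V/n)=-N_{12}\mathbf I_d+O_*(\sqrt p\,\nu).$$

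By (A.7), it differs from the corresponding term of $\chi_L\mathbf T[L](\tilde{\mathbf Z})$ by errors of two kinds.

Errors of the first kind have size $\varepsilon_{ij}=O_*\{\sqrt p\,\nu(1+\|\tilde{\mathbf u}_i\|)(1+\|\tilde{\mathbf u}_j\|)\}$. They stand alone or are coefficients of $\tilde{\mathbf z}_i$, $\tilde{\mathbf z}_j$, $\tilde{\mathbf z}_i\tilde{\mathbf z}_j^\top$, or their transposes. Since $\|\tilde{\mathbf Z}\|=\sqrt n$, each such sum has norm at most $Cn(\sum\varepsilon_{ij}^2)^{1/2}=O_p(n\sqrt p)$.

Errors of the second kind are coefficients of $\tilde{\mathbf z}_i\tilde{\mathbf z}_i^\top$ or $\tilde{\mathbf z}_j\tilde{\mathbf z}_j^\top$. These products carry a factor $O(\sigma^2)$ in (A.5), so here $\varepsilon_{ij}=O_*(\nu)$. Their sum has norm at most $n\max_i\sum_j(|\varepsilon_{ij}|+|\varepsilon_{ji}|)=O_p(n\sqrt p)$. Thus

$$E[\mathbf D\,\mathbf T[L](\mathbf Z)\mathbf D|\tilde{\mathbf Z}]=\chi_L\mathbf T[L](\tilde{\mathbf Z})+O_p(\sqrt p/n).$$

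Subtract the cases $L=G$ and $L=a\otimes a$. By (A.3) and the Cauchy–Schwarz inequality, the difference of the left sides has expected norm $O(\sqrt p/n)$. Hence

$$\hat{\mathbf M}=\chi\,\mathbf T[a\otimes a](\tilde{\mathbf Z})+O_p(\sqrt p/n).\tag{A.8}$$

*Step 3: parts 1 and 2.* Define

$$\xi_i=a(\tilde{\mathbf z}_i)\begin{pmatrix}\mathbf f_i\\\tilde{\mathbf z}_ie_i/(1-\rho)\end{pmatrix},\qquad\Xi=\chi^{-1/2}\,\frac1n\sum_i\xi_i.$$

Then $\mathbf T[a\otimes a](\tilde{\mathbf Z})=n^{-2}\sum_{i\ne j}\xi_i\xi_j^*$, and integration over $\mathbf g$ shows that $\hat{\mathbf M}_{\mathrm S}=n^{-2}\sum_{i\ne j}\xi_i\Pi\xi_j^*$. The omitted terms with $i=j$ have total norm at most $Cn^{-1}\max_ia(\tilde{\mathbf z}_i)^2=O_p(\sqrt p/n)$. Part 1 follows from (A.8).

By (A.7) with $L=a\otimes1$,

$$\chi^{-1/2}a(\tilde{\mathbf z}_i)=E[a(\mathbf z_i)|\tilde{\mathbf Z}]+O_*(n^{-1/2}).\tag{A.9}$$

The average $n^{-1}\sum\{a(\mathbf z_i)-1\}\mathbf f_i$ has second moment $O(1/n)$, and so does its conditional expectation. Thus $\Xi_{(1)}=n^{-1}\sum\mathbf f_i+O_p(n^{-1/2})$. The derivatives of $\mathbf f$ have norm at most $C(1+\|\mathbf u\|)$, and the sample means and variances of $\mathbf U$ and $Y$ are $\sqrt n$-consistent. So, unconditionally, $n^{-1}\sum\mathbf f_i=\Phi+O_p(n^{-1/2})$, which proves part 2.

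*Step 4: parts 3 and 4.* Let $Q$ be $I$ or $\rho^{-1/2}\Lambda$. Put $w_i=Qe_i$ and $\bar w_i=\sum_jH_{ij}w_j$. Since $\|e_i-\kappa_{\tilde y_i}\|\le C\sqrt\rho(1+\|\tilde{\mathbf u}_i\|)$, both $w_i$ and $\bar w_i$ have norm at most $C(1+\|\tilde{\mathbf u}_i\|)$. Let $r_i=a(\mathbf z_i)w_i-\bar w_i$ and $S=n^{-1}\sum\mathbf z_ir_i$. We claim that

$$(1-\rho)\Xi_{(2)}Q=\mathbf W^{-1/2}S+o_p(\sqrt{p/n}).\tag{A.10}$$

By (A.1), $\mathbf H\tilde{\mathbf Z}=\mathbf 0$, and $\mathbf H^2=\mathbf H$,

$$\mathbf W^{-1/2}S=\frac1n\sum_i\tilde{\mathbf z}_ia(\mathbf z_i)w_i+\frac1n\mathbf W^{-1/2}\sum_i\boldsymbol\eta_i\{a(\mathbf z_i)-1\}w_i.$$

The last term is $O_p(\sqrt p/n)$. Indeed, $E\|\mathbf{HZ}\|_F^2=d(q+1)$, and $\mathbf H$ applied to the array $(\{a(\mathbf z_i)-1\}w_i)_i$ has second moment $\operatorname{var}(a)\sum_iH_{ii}\|w_i\|^2=O(1)$.

In the first term, changing the weights $a(\mathbf z_i)$ by amounts $c_i$ changes the sum by at most $(n^{-1}\sum c_i^2\|w_i\|^2)^{1/2}$. Changes of size $O_*(\sqrt{\log n/n})$ are therefore negligible. Let $a_i=a(\mathbf z_i^\perp)$. This is $O_*(1)$, because $\mathbf z_i^\perp\sim\mathrm N(\mathbf 0,(1-H_{ii})\mathbf I_d)$, and

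$$|\log\{a(\mathbf z_i)/a_i\}|\le\sigma^2(|\boldsymbol\eta_i^\top\mathbf z_i^\perp|+\|\boldsymbol\eta_i\|^2)=O_*(\sqrt{\log n/n}).$$

In view of (A.9), it remains to bound $n^{-1}\sum\tilde{\mathbf z}_i(a_i-E[a_i|\tilde{\mathbf Z}])w_i$. The Wishart Laplace transform gives, also for $i=j$,

$$E[a_i|\tilde{\mathbf Z}]\,E[a_j|\tilde{\mathbf Z}]=E[a_ia_j|\tilde{\mathbf Z}](1-x)^{m/2},\qquad0\le x\le\min\{1,\sigma^4(\tilde{\mathbf z}_i^\top\tilde{\mathbf z}_j)^2/n^2\}.$$

So $|\operatorname{cov}(a_i,a_j|\tilde{\mathbf Z})|\le O_*(1)\,\sigma^4(\tilde{\mathbf z}_i^\top\tilde{\mathbf z}_j)^2/n$. By (A.2), the expected squared Hilbert–Schmidt norm of the remaining sum is at most $C\sigma^4n^{-3}(np^3+n^2p^{3/2})=o(p/n)$. This proves (A.10).

Now $S^*S=n^{-2}\sum_{i,j}\mathbf z_i^\top\mathbf z_j\,r_i\otimes r_j$, and $r_i$ is an even function of $\mathbf z_i$ alone. The terms with $i\neq j$ have mean zero and are uncorrelated across unordered pairs, so they contribute $O_p(\sqrt p/n)$. Chebyshev's inequality for the terms with $i=j$ gives

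$$\frac npS^*S=(1-\rho^2)^{-d/2}\frac1n\sum_iw_i\otimes w_i-\frac1n\sum_i\bar w_i\otimes\bar w_i+o_p(1).$$

This is bounded for both choices of $Q$, which proves part 3. For $Q=I$, the law of large numbers shows that the first term tends to $e^{\theta^2/2}E[\kappa_Y\otimes\kappa_Y]$. By the form of $\mathbf H$, the second average tends to $E\kappa_Y\otimes E\kappa_Y+\Phi_1^*\Phi_1$. Since $\Phi_1=0$ when $k\ge2$, part 4 follows.

### Proof of Theorem 2

1. Put $\Psi=\chi\sqrt{n/p}\,\Xi$. By Proposition 1 and Theorem 1,
$$\Psi_{(1)}\to\sqrt\alpha\,\Phi_k,\qquad\Psi^*\Psi\to\mathcal L,\qquad(n/p)\hat{\mathbf M}=\Psi\Psi^*+o_p(1).$$
Weyl's inequality gives the eigenvalue limits. If $\ell_j>0$, put $h=\Psi^*\hat{\mathbf v}_j/\sqrt{\ell_j}$. Then $\|h\|\to1$, $\Psi h=\sqrt{\ell_j}\,\hat{\mathbf v}_j+o_p(1)$, and $\mathcal Lh=\ell_jh+o_p(1)$. As $\mathcal L$ is compact, $\ell_j$ is isolated, so $h$ is within $o_p(1)$ of a unit eigenvector. The first $q$ coordinates of $\hat{\mathbf v}_j$ are $\sqrt{\alpha/\ell_j}\,\Phi_kh+o_p(1)$, which gives (3).

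2. Suppose that a symmetric matrix equals $\Psi\Psi^*+O(\Delta)$, where $\|\Psi_{(2)}\|^2=O(\Delta)$. Let $\mathbf v$ be a unit eigenvector with eigenvalue $\lambda\ge\Delta$. Then $\|\Psi^*\mathbf v\|^2=O(\lambda)$ and $\lambda\mathbf v_{(2)}=\Psi_{(2)}\Psi^*\mathbf v+O(\Delta)$, so
$$\|\mathbf v_{(2)}\|^2=O(\Delta/\lambda).\tag{A.11}$$
Take $\Psi=\chi\Xi$ and $\Delta=p/n$. Under the two stated conditions, Proposition 1 and Theorem 1 give $\hat\lambda_1\ge c\rho^{k-1}$ and $\hat\lambda_q\ge c\rho^{\bar k-1}$, respectively, with probability tending to 1. Now apply (A.11).

### Proof of Corollary 1

For even $k$, $\Phi_k$ is odd in $\mathbf g$, so $\Gamma_\theta\Phi_k=0$. Thus $\Phi_k$ is an eigenvector of $\mathcal L$ with eigenvalue $\alpha\|\Phi_k\|^2$, and $\mathcal L=\Gamma_\theta$ on its orthogonal complement. Part 1 follows from (3).

Let $k$ be odd, and suppose that the compact set (3) with $j=1$ contains 1. The corresponding $h$ satisfies $\Gamma_\theta h=0$ and is therefore proportional to $\Phi_k$. Now $\Pi\Phi_k$ is a nonzero multiple of $T=E[\kappa_Y\mathrm{He}_k(U)]$, and $\Gamma_\theta$ dominates the covariance operator of $\kappa_Y$. So $\langle\kappa_Y,T\rangle$ has variance zero. But its covariance with $\mathrm{He}_k(U)$ is $\|T\|^2>0$, a contradiction.

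### Proof of Theorem 3

Put $\mathbf s_{ij}=(\tilde{\mathbf x}_i+\tilde{\mathbf x}_j)/2$ and $A_{ij}=K_{ij}\exp\{-\sigma^2\|\tilde{\mathbf x}_{ij}\|^2/2\}$, and let $A_*$ be the largest $A_{ij}$ with $i<j$. By (1), up to a positive factor and a multiple of the identity, $\hat{\mathbf M}$ equals

$$\sum_{i<j}A_{ij}\big[\mathbf s_{ij}\mathbf s_{ij}^\top-(1/2+\sigma^2)^2\,\tilde{\mathbf x}_{ij}\tilde{\mathbf x}_{ij}^\top\big].\tag{A.12}$$

The assertions below hold with probability tending to 1. We first show that $\mathcal P=\{i<j:A_{ij}\ge n^{-4}A_*\}$ has at most $p^{1/7}$ elements.

Let $D_{ij}=\|\mathbf z_i-\mathbf z_j\|^2$. Given $\tilde{\mathbf Z}$, the ratio $\|\mathbf z_i^\perp-\mathbf z_j^\perp\|^2/\|\tilde{\mathbf z}_i-\tilde{\mathbf z}_j\|^2$ is a chi-squared variable with $m$ degrees of freedom, divided by $n$. Hence $\|\tilde{\mathbf x}_{ij}\|^2-D_{ij}=O_*(p/\sqrt n+\log n)$, which is $o(\sqrt p)$ uniformly over pairs.

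Define $x>0$ by $n^2e^{-x^2/2}=p^{1/8}$, and call a pair *close* if $D_{ij}\le2d-x\sqrt{8d}$. By Cramér's moderate deviation theorem, a pair is close with probability $n^{-2}p^{1/8+o(1)}$. The same holds with $x$ replaced by $x-o(1)$. The variable $D_{12}+D_{13}$ is a sum of $d$ independent terms of mean 4 and variance 20. So two pairs sharing an index are both close with probability at most $e^{-(4/5+o(1))x^2}$.

At least $3n/4$ indices have $|\tilde y_i|\le2$. The number of close pairs among them has mean $p^{1/8+o(1)}$. Its variance exceeds its mean by at most $n^3e^{-(4/5+o(1))x^2}=(p/n)^{1/5}p^{o(1)}\to0$. So such a close pair exists, and it has $K_{ij}\ge e^{-8\sigma_{\mathrm T}^2}$. Since $(\log n)/\sigma^2=o(\sqrt p)$, every pair in $\mathcal P$ then has $D_{ij}\le2d-\{x-o(1)\}\sqrt{8d}$. Markov's inequality gives $|\mathcal P|\le p^{1/7}$.

Let $I$ be the set of indices occurring in $\mathcal P$. By (A.2), all inner products satisfy $\tilde{\mathbf x}_i^\top\tilde{\mathbf x}_j=p1_{\{i=j\}}+O(p^{.51})$. Hence pairs outside $\mathcal P$ contribute $O(pn^{-2}A_*)=o(A_*)$ to (A.12). The vector $\mathbf v=\sum_{i\in I}\tilde{\mathbf x}_i$ has $\|\mathbf v\|^2\le2p|I|$, and $\mathbf v^\top\tilde{\mathbf x}_i=p\{1+o(1)\}$ uniformly over $i\in I$. Testing with $\mathbf v$ shows that the largest eigenvalue of (A.12) is at least $pA_*/(4|I|)\ge A_*$.

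The eigenvalue equation now places $\hat{\mathbf v}_1$ within $o(1)$ of the span of $\{\tilde{\mathbf x}_i:i\in I\}$. These vectors have Gram matrix $p\{\mathbf I+o(1)\}$. A unit vector $\mathbf w$ in their span therefore has $\|\mathbf w_{(1)}\|^2\le C|I|(\log n)/p\to0$, which proves the theorem.

### Proof of Theorem 4

Since $\Lambda^2=I-(1-\rho)\Pi$, Theorem 1 gives $\hat{\mathbf M}_{\mathrm C}=\Psi\Psi^*+O_p(\Delta)$ with $\Psi=\chi\Xi\Lambda$ and $\Delta=\sqrt p/n$. It also gives $\|\Psi_{(2)}\|^2=O_p(\Delta)$ and $\Psi_{(1)}=\chi\Phi\Lambda+O_p(n^{-1/2})$. By assumption, $\Delta=o(\rho^{l-1})$.

Proposition 1 and Weyl's inequality show that the $q$th eigenvalue is at least $c\rho^{l-1}$ with probability tending to 1. The $(q+1)$st singular value of $\Psi$ is at most $\|\Psi_{(2)}\|$, so all later eigenvalues are $O_p(\Delta)$. By (A.11), each of the $q$ leading eigenvectors satisfies $\|\mathbf v_{(2)}\|^2=O_p(\Delta/\rho^{l-1})=O_p(p^{l/2}/n)$. As $q$ is fixed, the same bound holds uniformly over unit vectors in their span.
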